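# Compiling Many-valued Argumentation Frameworks into General Allocators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general allocator assigns expressions to arguments so that their instances are exactly the solutions of a framework. Moriguchi and Takahashi constructed general allocators in Kleene's three-valued logic and left the cost of compilation open. We study both existence and cost in finite-valued logics that have a constant for every value. Suppose first that the logic has lattice conjunction and disjunction or, more generally, Jónsson operations. We prove that general allocators always exist if and only if every equation in one variable has a solution. They can then be built in polynomial time, with quadratic size when subexpressions are shared. For logics with an idempotent cyclic operation, such as a semilattice conjunction, we characterize when all blocks have reproductive general allocators. If all blocks over such a logic have general allocators, one solution can be found in polynomial time. Conjunction alone does not give efficient compilation, however. For logics with a semilattice conjunction, it is undecidable whether all blocks have general allocators, and allocators that exist can require exponential size.

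## 1. Introduction

In Dung's argumentation frameworks [8], the status of an argument is determined by the status of its attackers. Complete labelings are therefore the solutions of a set of three-valued equations, one for each argument. Moriguchi and Takahashi [21] showed that these equations have a general solution, which they call a *general allocator*. They also treated *blocks*, which are parts of frameworks that receive input from outside.

Their construction rests on a formula specific to Kleene's strong logic, verified by a truth table. Several extensions of argumentation use other values and connectives [4, 9], and the choice of connectives matters. Table 1 lists the solutions of a block with one equation and one input $Y$.

**Table 1.** Solutions of $X\equiv (X\land\neg Y)\lor(\neg X\land Y)$.

| $Y$ | $F$ | $T$ | $U$ |
|---|---|---|---|
| possible $X$ | $T,F,U$ | $U$ | $U$ |

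In the strong logic, $(Z\land\neg Y)\lor(U\land Y)$ is a general allocator. Kleene's weak logic, where a connective returns $U$ whenever one of its arguments is $U$, gives the same table. Yet it has no general allocator for this block, because an expression that is classical at $Y=F$ remains classical at $Y=T$.

In this paper, we ask which logics can express the general solutions of their own equations, and at what cost. All logics are finite and have a constant for each value. The size of an expression counts shared subexpressions once. We make the following contributions.

- **Polynomial-time compilation:** In a logic with lattice operations, or with Jónsson operations, the only obstruction is a *liar*, that is, an unsolvable equation in one variable. Without a liar, every block with $n$ equations and size $s$ has a general allocator of size $O(ns)$, computable in polynomial time (Theorem 1).
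- **A criterion for logics with a conjunction:** For logics with an idempotent cyclic operation, we give a necessary and sufficient algebraic condition for all blocks to have *reproductive* allocators. These are general allocators that map each solution to itself (Theorem 2).
- **Computation of one solution:** If all blocks over such a logic have general allocators, a solution can be found with $O(n^2)$ evaluations of the block (Theorem 3).
- **Limits of compilation:** For logics with a semilattice conjunction, it is undecidable whether all blocks have general allocators. In one such logic they always exist, but an equation of size $O(n)$ needs an allocator of size $2^n$ (Theorem 4 and its corollaries). Every block over the logics used here has a solution.

Section 2 sets up allocation in finite-valued logics, and Section 3 collects the tools we use. Section 4 presents the compilation algorithm. Section 5 treats logics with a conjunction, and Section 6 proves the negative results. Earlier work is discussed in Section 7, and Section 8 concludes.

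## 2. Allocation Method

### 2.1. Finite-valued Logical Expressions

**Definition 1.** A *logic* is a finite nonempty set $A$ of values with finitely many connectives, including a constant for each value. An *operation* is a function defined by an expression. An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. A *liar* is a unary operation without a fixed point.

We write $N=|A|$. Expressions are stored as acyclic circuits, and their size is the number of nodes. In complexity bounds, the logic is fixed.

**Definition 2.** A logic is *Jónsson* if it has ternary operations $d_0,\dots,d_k$ with
$$d_0(x,y,z)=x,\qquad d_k(x,y,z)=z,\qquad d_i(x,y,x)=x,$$
such that for each $i<k$ one of the identities $d_i(x,x,z)=d_{i+1}(x,x,z)$ and $d_i(x,z,z)=d_{i+1}(x,z,z)$ holds. A logic is *Taylor* if it has an idempotent operation of arity at least two that is invariant under cyclic shifts of its arguments.

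A logic with lattice operations is Jónsson, whatever its other connectives are: take $k=2$ and $d_1=(x\land y)\lor(y\land z)\lor(z\land x)$. A logic with a commutative idempotent conjunction is Taylor. By [2], our definition of Taylor agrees with the usual one, so it includes all Jónsson logics.

### 2.2. Blocks and Allocators

**Definition 3.** A *block* is a set of equations $X_i\equiv G_i(X,Y)$ for $1\le i\le n$, where $X=(X_1,\dots,X_n)$ and $Y$ is a tuple of further variables. It is a *framework* if $Y$ is empty. Its size $s\geq n$ counts the variables and the other nodes of $G$. For a tuple of values $y$, put
$$\mathrm{Sol}(y)=\{x\in A^n\mid G(x,y)=x\}.$$

Dung's frameworks are the case of strong Kleene logic with $G_i=\bigwedge_j\neg X_j$, where $j$ ranges over the attackers of $i$.

**Definition 4.** A tuple of expressions $E(Z,Y)$ is a *complete allocator* if $E(z,y)\in\mathrm{Sol}(y)$ for all $z,y$. A complete allocator is:

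- *general* if, for each $y$, every element of $\mathrm{Sol}(y)$ has the form $E(z,y)$;
- *reproductive* if $Z$ has length $n$ and $E(x,y)=x$ whenever $x\in\mathrm{Sol}(y)$.

General allocators for blocks are the general local allocators of [21]. A reproductive allocator $E$ is general. Moreover, every complete allocator $E'$ is a substitution instance of it, since $E(E',Y)\equiv E'$.

The elimination procedure of [21] preserves reproductivity.

**Lemma 1.** *If every block with one equation has a reproductive allocator, then every block has one.*

*Proof.* We use induction on $n$. Write $X=(X',X_n)$ and $G=(G',G_n)$. Let $e(Z_n,X',Y)$ be reproductive for the last equation, with inputs $X',Y$. Let $E'(Z',Z_n,Y)$ be reproductive for
$$X'\equiv G'(X',e(Z_n,X',Y),Y),$$
with inputs $Z_n,Y$. Then $(E',e(Z_n,E',Y))$ is complete. If $z\in\mathrm{Sol}(y)$, then $e(z_n,z',y)=z_n$. Hence $z'$ solves the smaller block, and the allocator returns $z$. ∎

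## 3. Congruences and Orders

A *subpower* is a subset $B\subseteq A^I$, with $I$ finite, that is closed under the connectives applied coordinatewise. In particular, it contains the constant tuples. A *polynomial* of $B$ is defined by an expression that may use all elements of $B$ as constants. For $B=A$, polynomials and operations coincide.

A *congruence* is an equivalence relation preserved by all polynomials. A *cover* $\alpha\prec\beta$ is a pair of congruences $\alpha\subsetneq\beta$ with none strictly between them. Relations are applied to tuples coordinatewise.

Hobby and McKenzie [11] assign a *type* from **1** to **5** to each cover. We need only the following facts about types.

**(F1)** If $\alpha\prec\beta$ has type **4** or **5**, there is a preorder $\sqsubseteq$ preserved by all polynomials whose symmetric part is $\alpha$ and whose generated equivalence relation is $\beta$ [11, Theorem 5.26].

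**(F2)** If $\alpha\prec\beta$ has type **2** or **3**, there are a unary polynomial $e=e\circ e$, a set $S$, and a binary polynomial $f$ with the following properties. The set $S$ is the intersection of $e(B)$ with a $\beta$-class, and it meets at least two $\alpha$-classes. The polynomial $f$ takes values in $e(B)$, preserves $S$, and induces a group operation on $S/\alpha$ [11, Theorem 2.8 and Chapters 4–5].

**(F3)** Type **1** does not occur in subpowers of a Taylor logic [11, Theorem 9.6]. In a Jónsson logic, only types **3** and **4** occur, and $e$ in (F2) can be chosen with exactly two values [11, Theorem 8.6].

We also need a fact about the order complex $\Delta(P)$ of a poset $P$, whose simplices are the nonempty chains of $P$.

**(F4)** If a finite connected poset $P$ has a monotone idempotent cyclic operation of arity at least two, then $\Delta(P)$ is contractible [16]. Consequently, every monotone self-map of $P$ has a fixed point [1].

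Both of our algorithms use the following standard iteration.

**Lemma 2.** *Let $K$ be a product of $n$ preordered sets, each with at most $N$ elements, and let $\alpha$ be the symmetric part of its preorder. Let $H:K\to K$ be monotone. If $x$ is comparable with $H(x)$, then $x'=H^{nN}(x)$ satisfies $H(x')\mathrel{\alpha}x'$.*

*Proof.* The iterates of $x$ form a monotone sequence, which has at most $n(N-1)$ strict steps. Since $H$ preserves $\alpha$, no strict step follows a non-strict one. ∎

## 4. Equation Solving

Eliminating variables one at a time can multiply the size of the expressions at every step. We treat all equations simultaneously instead. We start from constant right-hand sides, transform them into the given ones in a bounded number of stages, and repair the solution after each stage.

### 4.1. Transformation

Fix a cover $\alpha\prec\beta$ of $A$ and a preorder as in (F1).

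**Definition 5.** Two idempotent binary operations $f,g$ are *adjacent* if $f(a,b)\sqsubseteq g(a,b)$ for all $(a,b)\in\beta$, or $g(a,b)\sqsubseteq f(a,b)$ for all $(a,b)\in\beta$. A *bridge* is a sequence $h_0,\dots,h_m$ of idempotent binary operations in which consecutive members are adjacent, $h_0(x,y)=y$, and $h_m(x,y)=x$.

**Lemma 3.** *In a Jónsson logic, a bridge exists.*

*Proof.* Write $f\sim g$ if $f$ and $g$ are joined by a sequence of adjacent idempotent operations. We prove $f\sim g$ for all idempotent binary $f,g$, by induction on the number of pairs in $\beta$ at which they differ. If there is no such pair, they are adjacent.

Otherwise, let them differ at $v=(a,b)\in\beta$. Idempotence gives $f(v)\mathrel\beta a\mathrel\beta g(v)$. Hence $f(v)$ and $g(v)$ are joined by a sequence of successively comparable values.

For every constant $c$, the binary operation $d_i(f,c,g)$ is idempotent, and comparable constants give adjacent operations. Therefore
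$$d_i(f,f(v),g)\sim d_i(f,g(v),g).$$

The operations $d_i(f,f,g)$ and $d_i(f,f(v),g)$ agree at $v$. They also agree wherever $f$ and $g$ agree, because $d_i(x,y,x)=x$. By induction, they are related by $\sim$. The same holds for $d_i(f,g,g)$ and $d_i(f,g(v),g)$.

Thus $d_i(f,f,g)\sim d_i(f,g,g)$ for every $i$. The identities of Definition 2 now link $f=d_0(f,f,g)$ to $g=d_k(f,g,g)$. ∎

The bridge depends on the logic and the cover, but not on the block to be solved.

### 4.2. General Solutions

**Theorem 1.** *For a Jónsson logic, and in particular for a logic with lattice operations, the following are equivalent.*

1. *There is no liar.*
2. *Every framework has a general allocator.*
3. *Every block with $n$ equations and size $s$ has a reproductive allocator of size $O(ns)$, computable in polynomial time.*

*Proof.* Clearly (3) implies (2). If $p$ is a liar, then $X\equiv p(X)$ has no complete allocator, so (2) implies (1).

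Assume (1). Suppose that some cover of $A$ has type **3**. By (F2) and (F3), $f$ is a group operation on the two-element set $e(A)$. If $c$ is its non-neutral element, then $x\mapsto f(e(x),c)$ is a liar. Hence every cover has type **4**.

Fix a maximal chain of congruences from $A^2$ down to equality. For each cover in it, fix a preorder by (F1) and a bridge by Lemma 3.

Consider a block and an input $y$, and abbreviate $G(x,y)$ to $G(x)$. Call $w$ a *$\theta$-solution* if $G(w)\mathrel\theta w$. For a cover $\alpha\prec\beta$ in the chain, with bridge $h_0,\dots,h_m$, define
$$H_j(x)=h_j(G(x),w),\qquad x^0=w,\qquad x^j=H_j^{\,nN}(x^{j-1})\quad(1\le j\le m). \tag{1}$$
Here $h_j$ is applied coordinatewise. These formulas define $x^m$ as a tuple of expressions in $w$ and $y$.

We claim that if $w$ is a $\beta$-solution, then $x^m$ is an $\alpha$-solution. Let $K=\{x\mid x\mathrel\beta w\}$. For $x\in K$ we have $G(x)\mathrel\beta G(w)\mathrel\beta w$. This has two consequences.

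- We have $H_j(x)\mathrel\beta h_j(w,w)=w$. So $H_j$ maps $K$ to itself, and it is monotone by (F1).
- The tuples $H_{j-1}(x)$ and $H_j(x)$ are comparable, since adjacency gives the same direction in every coordinate.

The map $H_0$ is constantly $w$, so it fixes $x^0$. If $H_{j-1}(x^{j-1})\mathrel\alpha x^{j-1}$, then $x^{j-1}$ is comparable with $H_j(x^{j-1})$. Lemma 2 then gives $H_j(x^j)\mathrel\alpha x^j$. Since $H_m=G$, the claim follows.

Moreover, if $w$ is an exact solution, then $H_j(w)=h_j(w,w)=w$ for all $j$, and so $x^m=w$.

Every tuple $z$ is an $A^2$-solution. Starting from $z$, apply (1) to each cover down the chain. The resulting expressions always give an exact solution, and they fix every exact solution. They therefore form a reproductive allocator.

The length of the chain and the bridges depend only on the logic. The allocator thus consists of $O(n)$ copies of $G$, each with $O(n)$ further nodes. It has size $O(ns)$ and can be written down directly. ∎

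The proof also shows that a Jónsson logic has a liar exactly when some cover of $A$ has type **3**. This can be tested in polynomial time from the truth tables [3].

**Example 1.** In strong Kleene logic, use the order $U\sqsubseteq T$, $U\sqsubseteq F$. Its meet is
$$x\sqcap y=(x\land y)\lor(U\land x)\lor(U\land y),$$
and $y,\ x\sqcap y,\ x$ is a bridge. The algorithm iterates $x\mapsto G(x)\sqcap z$ and then iterates $G$. A Dung framework with $n$ arguments and $r$ attacks receives a general allocator of size $O(n(n+r))$.

**Example 2.** Take the values $0,\dots,4$ with $\min$, $\max$, and all unary maps that preserve the zigzag
$$0\sqsubseteq1\sqsupseteq2\sqsubseteq3\sqsupseteq4.$$
These maps include the negation $4-x$. Both $\min$ and $\max$ preserve the zigzag. By (F4) there is no liar, so Theorem 1 applies.

Kripke's least fixed point construction [14] is not available here. If $a,b$ are incomparable in the zigzag, the indicator functions of their upper sets send $(a,b)$ to $(1,0)$ and to $(0,1)$. A partial order preserved by the connectives therefore cannot relate $a$ and $b$. Every value is incomparable with some other value, so no such order has a least element.

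## 5. Logics with a Conjunction

Weak Kleene logic has a semilattice conjunction and no liar, but it cannot compile Table 1. Taylor logics therefore need a finer criterion.

### 5.1. Reproductive Allocators

**Definition 6.** A *local liar* is a unary polynomial of a subpower that maps some congruence class into itself and has no fixed point in that class.

In weak Kleene logic, negation is a local liar on the congruence class $\{T,F\}$. The next lemma extracts the pattern of Table 1 from any cover of type **2** or **3**.

**Lemma 4.** *Let $\alpha\prec\beta$ be a cover of type **2** or **3** in a subpower $B$. There are a binary polynomial $g$ and elements $a,b,c$ such that $b\mathrel\beta c$ and $g(a,b)=a$, but no $x$ with $x\mathrel\beta a$ satisfies $g(x,c)=x$.*

*Proof.* Take $e,S,f$ from (F2). Choose $b\in S$ in the neutral class of $S/\alpha$, and $c\in S$ outside it. The map $h(x)=f(x,b)$ induces the identity on $S/\alpha$. Choose $k\ge2$ with $h^{2k}=h^k$, and put
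$$g(x,y)=h^{k-1}(f(x,y)),\qquad a=h^k(b).$$
Then $a\in S$ and $g(a,b)=a$.

Suppose that $x\mathrel\beta a$ and $g(x,c)=x$. Then $x\in e(B)$, so $x\in S$. It follows that $f(x,c)\mathrel\alpha x$, which is impossible because the class of $c$ is not neutral. ∎

**Theorem 2.** *For a Taylor logic, the following are equivalent.*

1. *Every block has a reproductive allocator.*
2. *No subpower has a cover of type **2** or **3**.*
3. *There is no local liar.*

*Proof.* (1)⇒(2). Suppose that $B$ has such a cover, and apply Lemma 4. Write $g(x,y)=G(x,y,u)$, where $G$ is an expression and $u$ is a tuple from $B$. Let $E(Z,Y,W)$ be reproductive for $X\equiv G(X,Y,W)$.

Evaluate $E$ coordinatewise in $B$. Reproductivity gives $E(a,b,u)=a$. By completeness, $x=E(a,c,u)$ satisfies $g(x,c)=x$. Since $b\mathrel\beta c$, we also have $x\mathrel\beta a$. This contradicts Lemma 4.

(2)⇒(3). By (F3), all covers have type **4** or **5**. Let a polynomial $p$ map a $\beta$-class $C$ into itself, and let $\alpha\prec\beta$. By (F1), $C/\alpha$ is a connected poset on which $p$ acts monotonically. The cyclic operation is idempotent, so it preserves $C$, and it also acts monotonically on $C/\alpha$. By (F4), $p$ maps some $\alpha$-class inside $C$ into itself. Repeating this down to equality gives a fixed point in $C$.

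(3)⇒(1). By Lemma 1, it suffices to treat one equation $X\equiv G(X,Y)$. The operations in the variables $Z,Y$ form a subpower $B$. Agreement at all points $(x,y)$ with $x\in\mathrm{Sol}(y)$ is a congruence of $B$. The polynomial $b\mapsto G(b,Y)$ maps the class of the projection $Z$ into itself. A fixed point in this class is precisely a reproductive allocator. ∎

### 5.2. Constant Allocators

We next compute a single solution, called a constant allocator in [21]. Lemma 3 is no longer available. We replace the bridge by a contraction of the order complex and add the equations one at a time.

**Lemma 5.** *Let $P$ be a finite poset with $\Delta(P)$ contractible. There are a finite poset $Q$ and monotone maps $\pi_0,\dots,\pi_m:Q\to P$ such that:*

- *$\pi_0$ is constant, and consecutive maps are comparable in the pointwise order;*
- *for every monotone $r:Q\to P$, there is $q\in Q$ with $r(q)$ comparable with $\pi_m(q)$.*

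*Proof.* The identity of $|\Delta(P)|$ is homotopic to a constant map at a vertex. Homotopic maps have simplicial approximations in the same contiguity class after sufficiently many barycentric subdivisions [25, Section 3.5]. We thus obtain a subdivision $\Delta'$ and simplicial maps $\varphi_0,\dots,\varphi_k:\Delta'\to\Delta(P)$. Here $\varphi_0$ is constant, $\varphi_k$ approximates the identity, and $\varphi_{j-1}(q)\cup\varphi_j(q)$ is a chain for every simplex $q$.

Let $Q$ be the poset of simplices of $\Delta'$, ordered by inclusion. The monotone maps
$$\max\varphi_{j-1}(q)\ \sqsubseteq\ \max\bigl(\varphi_{j-1}(q)\cup\varphi_j(q)\bigr)\ \sqsupseteq\ \max\varphi_j(q)$$
form the required sequence, with $\pi_m(q)=\max\varphi_k(q)$.

A monotone $r:Q\to P$ is a simplicial map from the barycentric subdivision of $\Delta'$ to $\Delta(P)$. By the Lefschetz theorem, the induced self-map of $|\Delta(P)|$ fixes a point $u$. Let $q$ and $\tau$ be the simplices of $\Delta'$ and $\Delta(P)$ whose relative interiors contain $u$.

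The smallest simplex of the barycentric subdivision containing $u$ has $q$ as a vertex, and $r$ maps this simplex onto $\tau$. Hence $r(q)\in\tau$. Also $\varphi_k(q)\subseteq\tau$, because $\varphi_k$ approximates the identity. So $r(q)$ and $\pi_m(q)$ lie in the same chain. ∎

**Lemma 6.** *Fix finitely many finite posets with contractible order complexes, and let $P_1,\dots,P_n$ be drawn from them. A fixed point of a monotone self-map $H$ of $P_1\times\dots\times P_n$ can be found with $O(n^2)$ evaluations of $H$.*

*Proof.* Apply Lemma 5 to each poset, and let $c_i\in P_i$ be the value of its constant map. Let $N$ bound the sizes of the posets. After stage $k$, we hold a tuple $x$ that solves the first $k$ coordinate equations when each remaining coordinate $i$ is set to $c_i$. Stage $0$ is trivial.

For stage $k+1$, take $Q,\pi_0,\dots,\pi_m$ for $P_{k+1}$, and keep the coordinates after $k+1$ fixed. Let $H_{[c]}$ be the map induced on the first $k$ coordinates when coordinate $k+1$ equals $c$. For each $q\in Q$, compute
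$$\lambda_0(q)=x,\qquad \lambda_j(q)=H_{[\pi_j(q)]}^{\,nN}\bigl(\lambda_{j-1}(q)\bigr).$$
Each $\lambda_j$ is monotone in $q$. Since $\pi_{j-1}(q)$ and $\pi_j(q)$ are comparable, induction and Lemma 2 show that $H_{[\pi_j(q)]}$ fixes $\lambda_j(q)$.

Let $r(q)$ be coordinate $k+1$ of the image of $(\lambda_m(q),\pi_m(q))$. This is a monotone function of $q$. By trying all elements of $Q$, we find one with $r(q)$ comparable with $\pi_m(q)$. The tuple $(\lambda_m(q),\pi_m(q))$ is then comparable with its image $(\lambda_m(q),r(q))$ under the first $k+1$ equations. One more application of Lemma 2 completes the stage.

Each stage uses $O(n)$ evaluations, because $|Q|$ and $m$ are constants. ∎

**Theorem 3.** *Let a Taylor logic have general allocators for all blocks. Given a block with $n$ equations and an input $y$, an element of $\mathrm{Sol}(y)$ can be found in polynomial time, using $O(n^2)$ evaluations of $G$.*

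*Proof.* Suppose that $A$ has a cover of type **2** or **3**, and apply Lemma 4 with $B=A$. Let $E$ be a general allocator for $X\equiv g(X,Y)$. Choose $z$ with $E(z,b)=a$. Then $E(z,c)$ is a solution that is $\beta$-related to $a$, a contradiction. So all covers of $A$ have type **4** or **5**.

Follow a maximal chain of congruences down from $A^2$. At a cover $\alpha\prec\beta$, suppose that we hold a product of $\beta$-classes that $G(\cdot,y)$ maps into itself. By (F1) and (F4), each factor modulo $\alpha$ is a poset with contractible order complex, and the induced map is monotone. Lemma 6 finds an invariant product of $\alpha$-classes. At the bottom of the chain, this product is a single solution. ∎

## 6. Limits of Local Allocation

We now show that neither the size bound nor the decidable criterion of Section 4 extends to logics with only a conjunction. In our construction, an allocator must detect a violated equation. The connective that does so can be used only together with a complete computation of a given machine.

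### 6.1. The Logic of a Machine

Let $M$ be a deterministic Turing machine that works on exactly $n\ge1$ cells. It starts on the first cell. Each cell initially holds a blank with two flags, which tell whether the cell is the first and whether it is the last. We say that $M$ *accepts $n$* if it reaches its accepting state without leaving the tape.

The logic $\mathcal L_M$ has a value $U$ and two further disjoint sets of values.

- $D_1=\{0,1,\star\}$, ordered by $0<1<\star$.
- $D_2$ consists of $L$, $R$, $\mathrm{ok}$, the *signs* $-,\circ,+$, and all triples of a state, a tape symbol, and a sign.

A non-constant connective returns $U$ unless its arguments all lie in $D_1$ or all lie in $D_2$. Table 2 gives the remaining cases.

**Table 2.** Connectives of $\mathcal L_M$. Unlisted cases on $D_2$ give $U$.

| Connective | On $D_1$ | On $D_2$ |
|---|---|---|
| $x\land y$ | $\min(x,y)$ | $x$ if $x=y$ |
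| $\mathrm{eq}(x,y)$ | $x$ if $x=y$, otherwise $U$ | none |
| $\mathrm{neg}(x)$ | $1$ if $x=0$, otherwise $0$ | $R\mapsto L$ |
| $\mathrm{step}(x,y)$ | $\min(x,1)$ if $y=\star$, otherwise $0$ | $(L,-)\mapsto L$, $(L,\circ)\mapsto R$, $(R,+)\mapsto R$ |
| $\mathrm{test}(x,y,l)$ | $U$ if $l=\star$ and $x\ne y$, otherwise $\min(x,y,1)$ | $x$ if $x=y$ and $l=\mathrm{ok}$ |
| machine connectives | $\star$ if all arguments are $\star$, otherwise $0$ | see below |

The machine connectives act on $D_2$ as follows, where $u,v$ are signs.

- $\mathrm{init}(u,v)=(q_0,b,u)$ if $u\ne+$ and $v\ne-$. Here $q_0$ is the initial state, and $b$ is the blank whose flags record whether $u=\circ$ and whether $v=\circ$.
- For each instruction "in state $q$ reading $a$, write $a'$, enter $q'$ and move", there is a connective with
 $$\mathrm{move}((q,b,u),v)=(q',b',v).$$
 If $u=\circ$, it requires $b=a$ and sets $b'=a'$. Otherwise $b'=b$. A move to the right also requires
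 $$(u,v)\in\{(+,+),(\circ,+),(-,\circ),(-,-)\}.$$
 A move to the left requires the same of $(v,u)$, and a stationary move requires $u=v$.
- $\mathrm{fin}((q,b,u))=\mathrm{ok}$ if $q$ is accepting.

The conjunction is a semilattice operation. All connectives are monotone for the flat order with least element $U$, so iteration from $(U,\dots,U)$ solves every block. We will use two further properties, both immediate from Table 2.

**(P1)** If an expression has a value in $D_i$, so do all its subexpressions.

**(P2)** If an expression has value $\star$, so do all its subexpressions. In particular, it contains none of $\mathrm{neg}$, $\mathrm{step}$ and $\mathrm{test}$.

For $1\le j\le n$, define a tuple of signs $w^j$ by letting $w^j_i$ be $-$, $\circ$ or $+$ according as $i<j$, $i=j$ or $i>j$. An *$n$-certificate* is a constant-free expression in $Y_1,\dots,Y_n$, built from $\land$ and machine connectives, that has value $\mathrm{ok}$ at every $w^j$.

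**Lemma 7.** *An $n$-certificate exists if and only if $M$ accepts $n$. Its size is at least the number of steps that $M$ takes to accept.*

*Proof.* Associate with each node the vector of its values at $w^1,\dots,w^n$. The *code* of a configuration with state $q$, tape $b_1\cdots b_n$ and head position $i$ is the vector $((q,b_j,w^j_i))_{j}$. Call a vector *defined* if it does not contain $U$. The definitions give the following.

- $\mathrm{init}(Y_i,Y_{i'})$ is defined exactly when $i=1$ and $i'=n$. It then gives the initial code.
- A move applied to a code and $Y_{i'}$ is defined exactly when its instruction applies and $i'$ is the new head position. It then gives the next code. For example, for a right move from $i$, coordinate $j=i$ forces $i'>i$, and coordinate $j=i+1$ forces $i'\le i+1$.
- $\mathrm{fin}$ is defined on a code exactly when the configuration is accepting.
- A conjunction is defined only on two equal vectors, and it returns that vector.

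No other application of these connectives to variables, codes, or the all-$\mathrm{ok}$ vector is defined.

An accepting run therefore gives a certificate. Conversely, every node of a certificate is defined. By induction, each code that occurs is preceded by the codes of a run leading to it, and an accepting code must occur. The configurations up to the first accepting one are distinct, so they occupy distinct nodes. ∎

### 6.2. Existence and Size

Let $\mathcal B_n$ be the block consisting of the equation
$$X\equiv\mathrm{neg}\bigl(\mathrm{step}(\cdots\mathrm{step}(\mathrm{step}(X,Y_1),Y_2)\cdots,Y_n)\bigr).$$

**Theorem 4.** *The following hold in $\mathcal L_M$.*

1. *If $\mathcal B_n$ has a general allocator of size $t$, with any number of variables, then $M$ accepts $n$ within $t$ steps.*
2. *If $M$ accepts every $n\geq 1$, then every block has a reproductive allocator.*

*Proof.* (1) The value $L$ solves $\mathcal B_n$ at every $w^j$. The value $1$ solves it at $(0,\dots,0)$. At $(\star,\dots,\star)$, the only solution is $U$.

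Let $E(Z,Y)$ be a general allocator, and discard nodes that do not lead to its output. It takes values in both $D_1$ and $D_2$. By (P1), it contains no constant and no $\mathrm{eq}$.

Set every variable of $Z$ to $0$ and every $Y_i$ to $\star$. The output must be $U$. Some node therefore has value $U$ although all its arguments lie in $D_1$. This node must be $\mathrm{test}(\cdot,\cdot,l)$, where $l$ has value $\star$. By (P2), $l$ contains no variable of $Z$ and uses only $\land$ and machine connectives.

For each $j$, generality gives $z$ with $E(z,w^j)=L$. By (P1), the test node then has a value in $D_2$, so $l(w^j)=\mathrm{ok}$. Thus $l$ is an $n$-certificate, and Lemma 7 applies.

(2) By Lemma 1, it suffices to treat one equation $X\equiv G(X,Y)$. Write $G$ as a tree. If $X$ does not occur in $G$, then $G$ itself is reproductive. Otherwise, $U$ is a solution for every input.

Call $(x,y)$ a *$D_i$-solution* if $x\in D_i\cap\mathrm{Sol}(y)$. If there is no $D_2$-solution, then $\mathrm{eq}(Z,G(Z,Y))$ is reproductive. Assume from now on that there is one.

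Call $y$ *bad* if $G(0,y)=1$ and $G(1,y)=0$. For each bad $y$, we construct an expression $l_y(Y)$ such that:

- (a) it has value $\mathrm{ok}$ at every $D_2$-solution;
- (b) it has a value in $D_1$ at every $D_1$-solution;
- (c) it has value $\star$ at $y$.

Evaluate the subexpressions of $G$ at $(0,y)$ and $(1,y)$. By (P1) and (P2), those containing $X$ take values in $\{0,1\}$. Call a subexpression *rising* if its two values are $0,1$, and *falling* if they are $1,0$. By Table 2, a rising or falling subexpression other than $X$ has one of these forms:

- $u\land v$ or $\mathrm{test}(u,v,l)$, where $u$ or $v$ has the same direction;
- $\mathrm{step}(u,v)$, where $u$ has the same direction, and $v$ has value $\star$ and does not contain $X$;
- $\mathrm{neg}(u)$, where $u$ has the opposite direction.

Following these arguments gives a path from the falling root to a rising occurrence of $X$. The path must contain $\mathrm{neg}$. Read it upwards, and close it into a cycle by returning from the root to $X$. Let $v_1,\dots,v_k$ be the second arguments of the $\mathrm{step}$ nodes between one $\mathrm{neg}$ and the next on this cycle. These two occurrences of $\mathrm{neg}$ may be the same node.

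Now evaluate the cycle at any $D_2$-solution. The value is unchanged by $\land$, by $\mathrm{test}$, and by the return from the root to $X$. It leaves the first $\mathrm{neg}$ as $L$ and reaches the next as $R$. Hence $k\ge1$, and $(v_1,\dots,v_k)$ evaluates to one of the tuples $w^j$ of length $k$.

Let $l_y$ be a $k$-certificate with $v_1,\dots,v_k$ substituted for its variables. We have just proved (a). Property (b) follows from (P1), because $\land$ and the machine connectives preserve $D_1$. Property (c) holds because every $v_i$ has value $\star$ at $y$.

Put
$$J(Z,Y)=Z\land G(Z,Y)\land\bigwedge_{y\text{ bad}}\mathrm{test}\bigl(Z,G(Z,Y),l_y(Y)\bigr).$$
This expression fixes every solution. That is clear for $U$, and it follows from (a) and (b) for solutions in $D_2$ and in $\{0,1\}$. If $\star$ is a solution for some input, then $G$ contains no $\mathrm{neg}$ by (P2). In that case no input is bad, and $J$ fixes $\star$ too.

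Next, let $z$ be periodic but not fixed under $G(\cdot,y)$. If $z\in D_2$, then $z\land G(z,y)=U$. If $z\in D_1$, its orbit lies in $D_1$ and avoids $\star$ by (P2). The orbit is then $\{0,1\}$, so $y$ is bad, and its test returns $U$ by (c). In both cases $J(z,y)=U$, which is a solution.

Let $G^N$ denote the $N$-fold iterate of $G$ in its first argument. Its value is always periodic. Therefore $J(G^N(Z,Y),Y)$ is a reproductive allocator. ∎

**Corollary 1.** *There is a logic with a semilattice conjunction in which every block has a reproductive allocator, but every general allocator of a certain equation of size $O(n)$ has size at least $2^n$.*

*Proof.* Let $M$ run an $n$-bit counter through all its values, taking at least $2^n$ steps, and then accept. ∎

**Corollary 2.** *Given the truth tables of a logic with a semilattice conjunction, it is undecidable whether all blocks have general allocators. The same holds for reproductive allocators. Both statements remain true for logics in which every block is known to have a solution for every input.*

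*Proof.* Given a Turing machine, let $M$ simulate it for at most $n$ steps, as long as it fits on the tape. Let $M$ accept unless the simulated machine halts. Then $M$ accepts every $n$ exactly when the given machine never halts. The tables of $\mathcal L_M$ are computable from $M$, and Theorem 4 applies. ∎

## 7. Related Work

### 7.1. General Solutions

General allocators, blocks, and the elimination behind Lemma 1 come from Moriguchi and Takahashi [21]. They work in strong Kleene logic and give no size bound. Theorem 1 obtains a polynomial bound by a different algorithm.

The two phases in Example 1 correspond to the down-admissible and up-complete constructions of Caminada and Pigozzi [6]. Cousot and Cousot [7] describe all fixed points of a monotone map on a complete lattice by two successive iterations in a similar way. In Theorem 1, the connectives need not be monotone for the lattice order. The orders and the stages are derived from the absence of a liar.

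Reproductive solutions go back to the theory of Boolean equations [23]. They extend to discriminator varieties [5], with recent results for parametric constraints in [24]. Those methods do not cover our setting. A discriminator and two distinct constants already define a liar.

### 7.2. Fixed Points

Gupta and Belnap [10] asked which many-valued schemes give every self-referential system a solution. Martínez Fernández [18] answered the propositional question for three-valued logics with constants. Our question is whether *all* solutions can be expressed. Table 1 and Corollary 2 show that it remains nontrivial when existence is guaranteed.

Khamsi and Pouzet [12] prove that fixed point sets are one-local retracts in involutive binary relational systems with compact normal structure. This is close to an existence statement for reproductive allocators, but it gives no expressions or size bounds.

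Moving a fixed point along comparable maps is the idea behind dismantlability [22]. Lemma 3 adapts connectivity arguments of Larose, Maróti and Zádori [15, 17] to the operations of a logic on a congruence. The fixed points in Theorem 2 come from [1, 16], combined with tame congruence theory [11]. Lemma 6 finds such fixed points efficiently in products with many factors.

### 7.3. Computations in Finite Algebras

Encoding a machine configuration as a tuple, with one coordinate for each cell, follows McKenzie [19]. A related encoding appears in Kozik [13]. McKenzie and Wood [20] proved that the type set of a finitely generated variety is not computable. In view of Theorem 2, the reproductive case of Corollary 2 is a statement of that kind. Theorem 4 also covers general allocators with arbitrary extra variables. The value $\star$ prevents those variables from supplying the result of the computation.

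## 8. Conclusion

For finite logics with constants and Jónsson operations, the allocation method works exactly when there is no liar, and compilation then takes polynomial time. For Taylor logics, local liars are exactly the obstruction to reproductive allocators. In that larger class, the existence of general allocators implies efficient computation of one solution. It does not imply small allocators, and it cannot be decided.

Three questions remain open.

- **Non-reproductive allocators:** Theorem 2 characterizes reproductive allocators. For arbitrary general allocators in Taylor logics, we have proved only a necessary and a separate sufficient algebraic condition.
- **Frameworks without inputs:** The negative results use blocks with inputs. We do not know whether they hold for frameworks.
- **Infinitely many values:** Our iteration bounds depend on finiteness. The real-valued equations of [9] require other arguments.

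## References

[1] K. Baclawski and A. Björner. Fixed points in partially ordered sets. *Advances in Mathematics* 31, 1979.

[2] L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8, 2012.

[3] J. Berman, E. W. Kiss, P. Prőhle and Á. Szendrei. The set of types of a finitely generated variety. *Discrete Mathematics* 112, 1993.

[4] G. Brewka, H. Strass, J. P. Wallner and S. Woltran. Weighted abstract dialectical frameworks. *AAAI*, 2018.

[5] S. Burris. Discriminator varieties and symbolic computation. *Journal of Symbolic Computation* 13, 1992.

[6] M. Caminada and G. Pigozzi. On judgment aggregation in abstract argumentation. *Autonomous Agents and Multi-Agent Systems* 22, 2011.

[7] P. Cousot and R. Cousot. Constructive versions of Tarski's fixed point theorems. *Pacific Journal of Mathematics* 82, 1979.

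[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[9] D. M. Gabbay. Equational approach to argumentation networks. *Argument & Computation* 3, 2012.

[10] A. Gupta and N. Belnap. *The Revision Theory of Truth*. MIT Press, 1993.

[11] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76, AMS, 1988.

[12] A. Khamsi and M. Pouzet. A fixed point theorem for commuting families of relational homomorphisms. Applications to metric spaces, oriented graphs and ordered sets. arXiv:1805.02594.

[13] M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science* 407, 2008.

[14] S. Kripke. Outline of a theory of truth. *Journal of Philosophy* 72, 1975.

[15] B. Larose and L. Zádori. Algebraic properties and dismantlability of finite posets. *Discrete Mathematics* 163, 1997.

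[16] B. Larose and L. Zádori. Finite posets and topological spaces in locally finite varieties. *Algebra Universalis* 52, 2005.

[17] M. Maróti and L. Zádori. Reflexive digraphs with near unanimity polymorphisms. *Discrete Mathematics* 312, 2012.

[18] J. Martínez Fernández. Maximal three-valued clones with the Gupta-Belnap fixed-point property. *Notre Dame Journal of Formal Logic* 48, 2007.

[19] R. McKenzie. The residual bound of a finite algebra is not computable. *International Journal of Algebra and Computation* 6, 1996.

[20] R. McKenzie and J. Wood. The type set of a variety is not computable. *International Journal of Algebra and Computation* 11, 2001.

[21] S. Moriguchi and K. Takahashi. Compiling arguments in an argumentation framework into three-valued logical expressions. arXiv:1911.01185.

[22] I. Rival. A fixed point theorem for finite partially ordered sets. *Journal of Combinatorial Theory A* 21, 1976.

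[23] S. Rudeanu. *Boolean Functions and Equations*. North-Holland, 1974.

[24] V. Sofronie-Stokkermans. On constructing most general solutions for parametric constraints. arXiv:2607.08582.

[25] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.
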